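\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\nn}{\mathrm{nn}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Bubble}{\textup{\textsc{Bubble}}}
\newcommand{\Search}{\textup{\textsc{Search}}}

\title{A Few Guards Keep Points Apart:\\
Approximating Nearest-Neighbor Condensation in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Nearest-neighbor condensation} asks for a small subset of $n$ labeled
points over which the nearest-neighbor rule still labels all $n$ of them
correctly. The known size guarantees refer to the margin of the input or to its
number of nearest-enemy points. They do not refer to the size $\opt$ of the best
subset, and even in the plane the algorithms that achieve them can keep $n-2$
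points when two suffice. Finding the best subset in the plane takes
$n^{O(\sqrt{\opt})}$ time, and this exponent is optimal under the Exponential
Time Hypothesis.

We prove a guarantee that depends on the optimum alone. For points in the plane,
with any number of classes and any margin, a deterministic algorithm selects
$\opt^{O(\log\opt)}$ points in $n^{O(\log n)}$ time. It can also select
$\opt^{O(1/\varepsilon)}$ points in $n^{O(\opt^{\varepsilon}\log n)}$ time. The
same bounds hold for shortest-path metrics of graphs that exclude a fixed minor.
The proof rests on a separation theorem: a few selected points confine every
short cascade of forced selections to a small part of the training set.
\end{abstract}

\section{Introduction}

A \emph{training set} is a set $P$ of $n$ points in a metric space with distance
$\dist$, in which every point $p$ carries a \emph{label} $l(p)$. Points with equal
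labels form a \emph{class}. The \emph{nearest-neighbor rule} over a subset
$R\subseteq P$ answers a query with the label of the point of $R$ closest to it.
We call $R$ \emph{consistent} if this answer is right for every point of $P$.

The storage and query time of the rule grow with $|R|$, so one wants a consistent
subset that is as small as possible. This is the \emph{nearest-neighbor
condensation} problem, posed by Hart in 1968~\cite{hart}. Write $\opt$ for the
minimum size of a consistent subset. Our question is whether a training set that
has a small consistent subset lets us find a small one quickly.

The difficulty is that consistency is not monotone. A newly selected point may
attract points of other classes, which forces further selections, which force
others in turn. A single poor choice can draw in almost all of $P$.

\paragraph{Related work.}
Computing $\opt$ is NP-hard in the plane~\cite{wilfong}, even with two
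classes~\cite{kkr}. Biniaz et al.~\cite{biniaz} solve the planar problem exactly
in $n^{O(\sqrt{\opt})}$ time. Chitnis~\cite{chitnis} excludes time
$f(\opt)\,n^{o(\sqrt{\opt})}$ for every computable $f$, assuming the Exponential
Time Hypothesis. Exact algorithms for graph metrics, parameterized by treewidth
and related measures, appear in~\cite{gvw}.

Practice relies on heuristics such as CNN~\cite{hart}, FCNN~\cite{angiulli},
MSS~\cite{mss} and RSS~\cite{fm}. Their analysis uses two parameters of $P$. One
is the number $\kappa$ of points that occur as the closest differently labeled
point of some other point. The other is the \emph{margin} $\gamma$, the least
distance between two classes divided by the diameter. In fixed dimension RSS
selects $O(\kappa)$ points~\cite{fm}. Our starting point is the work of
Flores-Velazco~\cite{source}, who showed that FCNN suffers when it selects nearby
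points together. He proved that its sequential version SFCNN, whose selections
stay apart, keeps $O(\kappa\log(1/\gamma))$ points.

The NET algorithm of Gottlieb, Kontorovich and Nisnevitch~\cite{gkn} selects at
most $\lceil1/\gamma\rceil^{\mathrm{ddim}+1}$ points, where $\mathrm{ddim}$ is the
doubling dimension, and SFCNN obeys a similar bound~\cite{source}. These absolute
bounds also serve as approximation ratios, and a hardness result
in~\cite{gkn} nearly matches them in general metric spaces. They give no
information once the margin is small. Flores-Velazco and Mount~\cite{coresets}
approximate stricter variants of the problem, whose optima can be much larger
than $\opt$.

Many packing and covering problems in the plane have approximation schemes based
on separators; see~\cite{plw}. Those schemes can discard or purchase the objects
that meet a separator without losing feasibility. Here either operation can
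destroy consistency. To our knowledge, no quasi-polynomial time algorithm for the
plane was known to have output size bounded by a function of $\opt$. Nor was one
known to beat the ratio $n/\mathrm{polylog}\,n$, which comes from solving the
problem exactly when $\opt$ is polylogarithmic.

\paragraph{Contributions.}
Let $P$ lie in the Euclidean plane, with any number of classes. We prove the
following.
\begin{itemize}
\item A consistent subset of size $\opt^{O(\log\opt)}$ can be computed in
$n^{O(\log n)}$ time. Its approximation ratio is at most
$n/2^{\Omega(\sqrt{\log n})}$ (Theorem~\ref{thm:main}).
\item For every fixed $\varepsilon\in(0,1]$, a consistent subset of size
$\opt^{O(1/\varepsilon)}$ can be computed in $n^{O(\opt^\varepsilon\log n)}$ time,
and one of size $n^\varepsilon\opt^{O(\log\opt)}$ in $n^{O(\log^2\opt)}$ time.
\item These results extend to normed planes, polygonal domains, and weighted
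graphs excluding a fixed minor, when ties are broken by one fixed order on $P$.
\end{itemize}
The main tool is a separation theorem for chains of balls
(Theorem~\ref{thm:guards}).

\paragraph{Preliminaries.}
We assume that there are at least two classes, so $\opt\ge2$. Logarithms are
binary unless marked otherwise. Two points are \emph{enemies} if their labels
differ. For a weight function $\omega$ and a set $A$, we write $\omega(A)$ for the
total weight of $A$.

Each $p\in P$ sorts $P$ by distance from $p$ into a linear order $\prec_p$, whose
first element is $p$. Let $\nn(p,R)$ be the first point of $R$ in this order, and
define the \emph{ball}
\[
 B(p,v)=\{u\in P: u\preceq_p v\}.
\]
In the Euclidean plane, every $p$ may break ties in its own way. Putting enemies
first gives the convention that all closest points must have the right
label~\cite{gkn}. Putting them last gives the convention that one of them
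must~\cite{gvw}. In all other spaces, we require ties to be broken by a single
order on $P$. Our algorithms read only the labels and the orders $\prec_p$.

A point $v$ is \emph{shielded} by a set $W$ if, for every enemy $p$ of $v$, some
$w\in W$ satisfies $w\prec_p v$. Unlike consistency, this property survives when
$W$ grows. A point $v\in R$ fails to be shielded by $R$ exactly when
$v=\nn(p,R)$ for some enemy $p$ of $v$. Hence
\begin{equation}\label{eq:shield}
 \text{a nonempty $R\subseteq P$ is consistent}
 \iff \text{every point of $R$ is shielded by $R$.}
\end{equation}

\section{One Wrong Point is Enough}

We first show that the existing guarantees do not bound the output in terms of
$\opt$. The example is a planar form of the all-or-nothing gadget used
in~\cite{gkn} to simulate weights.

\begin{theorem}\label{thm:zigzag}
For every even $n\ge8$ there is a two-class training set of $n$ points in $\RE^2$
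with $\opt=2$, on which FCNN, SFCNN, NET, MSS and RSS each select at least $n-2$
points.
\end{theorem}

\begin{proof}
Let $m=n-2$. Take the \emph{zigzag} points $z_i=(i,(-1)^i/4)$ for $1\le i\le m$,
and the two points $(0,\pm m)$. Label each point by the sign of its second
coordinate. The last two points form a consistent subset.

Consecutive zigzag points are enemies at distance $\sqrt5/2$, and all other
distances are at least $2$. Thus, if a subset contains $z_i$ and omits a
consecutive point, it misclassifies that point. A consistent subset therefore
contains the whole zigzag or none of it.

Each of the five algorithms returns a consistent subset, so it suffices to see
that each selects a zigzag point. FCNN and SFCNN start from points closest to the
class means. Each mean has first coordinate in $[0,m]$ and second coordinate of
absolute value less than $9/4$. It is within distance $3$ of the zigzag and
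farther than $3$ from $(0,\pm m)$. The other three algorithms always select, for
each point, a point no farther from it than its closest enemy. For $z_1$, that
point is in the zigzag.
\end{proof}

Such a cascade can also start far from the point that triggers it, and it may be
avoidable only through other, well-coordinated choices. We next develop a way to
contain cascades.

\section{Keeping Cascades Local}

Fix a nonempty set $V\subseteq P$ of \emph{candidates}. A \emph{contact} from $a$
to $b$ is a triple $(a,p,b)$ with $a,b\in V$, $p\in P$ and $b\preceq_p a$. Its
\emph{ball} is $B(p,a)$, which contains both $a$ and $b$. A contact models the
situation in which $a$ has been selected and $b$ is needed to keep $p$ from being
classified by $a$. We allow the trivial contact $(a,a,a)$, whose ball is $\{a\}$.

A \emph{$k$-chain} is a sequence of $k$ contacts, each starting where the previous
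one ends. Its \emph{stops} are the at most $k+1$ candidates at which its contacts
start or end. Given a set $U\subseteq V$ of \emph{guards}, a contact is
\emph{open} if its ball contains no guard. Let
\[
 N^k_U(v)=\{w\in V:\text{some $k$-chain of open contacts leads from $v$ to $w$}\}.
\]
Our aim is to make all these sets light with few guards.

\paragraph{Flat training sets.}
We use only two geometric facts. Call $P$ \emph{$t$-flat}, where $t\ge2$, if it
lies in a space in which one can choose a path $\Gamma(p,a)$ from $p$ to $a$, for
all $p,a\in P$, with the following properties.
\begin{itemize}
\item[(F1)] If $\Gamma(p,a)$ meets $\Gamma(p',a')$, then $a'\in B(p,a)$ or
$a\in B(p',a')$.
\item[(F2)] Suppose that the vertices of $K_{t,t}$ are mapped to points of $P$,
and each edge is drawn as a concatenation of paths $\Gamma$, traversed in either
direction. Then two vertex-disjoint edges have intersecting drawings.
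\end{itemize}

\begin{lemma}\label{lem:flat}
Training sets in the Euclidean plane are $3$-flat. So are those in a normed plane,
in a polygonal domain with geodesic distance, and on the vertices of a connected
planar graph with positive edge lengths. If the graph is $K_h$-minor-free instead
of planar, they are $h^2$-flat.
\end{lemma}

\begin{proof}
Let $\Gamma(p,a)$ be a shortest path. If $\Gamma(p,a)$ and $\Gamma(p',a')$ share a
point $z$, then
\[
 \dist(p,a')+\dist(p',a)
 \le \dist(p,z)+\dist(z,a')+\dist(p',z)+\dist(z,a)
 =\dist(p,a)+\dist(p',a').
\]
Suppose that (F1) fails, so that $a\prec_p a'$ and $a'\prec_{p'}a$. Then the
inequality is an equality and both comparisons are ties. A single tie-breaking
order makes this impossible. In the Euclidean plane, equality also puts $z$ on the
segments $pa'$ and $p'a$. If $z\ne p$, then $a$ and $a'$ lie on the ray from $p$
through $z$ at equal distances from $p$, contrary to $a\ne a'$. So $z=p$, and
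likewise $z=p'$. Now $a\prec_p a'\prec_p a$, a contradiction. This proves (F1).

The theorem of van Kampen and Hanani--Tutte~\cite{vankampen,tutte} says that every
continuous map from $K_{3,3}$ to the plane sends two vertex-disjoint edges to
intersecting curves. This gives (F2) in all the planar cases.

Finally, suppose that a graph contains a drawing of $K_{h^2,h^2}$ violating (F2).
Replace every edge of $K_h$ by a path of four edges. The result is a subgraph of
$K_{h^2,h^2}$, so it inherits a drawing. For a vertex $x$ of $K_h$, let $G_x$ be
the union of the drawn edges incident to $x$. For an edge $xy$, let $G_{xy}$ be the
union of the two drawn middle edges of its path. These are connected subgraphs.
The $G_x$ are pairwise disjoint, and so are the $G_{xy}$. Moreover $G_{xy}$ meets
$G_x$ and $G_y$, but no other $G_z$. Taking a shortest path from $G_x$ to $G_y$
inside each $G_{xy}$ yields a $K_h$ minor.
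\end{proof}

From now on $t$ is a constant, on which the asymptotic notation may depend.

\begin{theorem}\label{thm:guards}
Let $P$ be $t$-flat, let $\mu$ be a probability distribution on $V\subseteq P$,
and let $k,r\ge1$ be integers. There is a set $U\subseteq V$ of
$O(k^2r^{t^2}\log n)$ guards such that
\[
 \mu\bigl(N^k_U(v)\bigr)\le 1/r\qquad\text{for every }v\in V.
\]
For rational $\mu$, it can be computed deterministically in time polynomial in
$n$, $k$, $r$ and the encoding length of $\mu$.
\end{theorem}

In sparse graphs, one can delete a few vertices so that all neighborhoods of
bounded radius become small~\cite{nom}; see~\cite{flip} for this statement and a
dense analogue. Contacts, however, may form a complete graph, and a guard acts on
every ball that contains it. Our proof adapts the method of counting crossings in
a flow of low congestion~\cite{blr,matousek}. Exchange arguments like (F1) are
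familiar from the study of balls in planar and minor-free
graphs~\cite{cev,bousquet}.

\begin{proof}
Set
\[
 \delta=\frac1{6t^4k^2r^{t^2}},\qquad
 m=\left\lceil\frac{\log n}{k\delta}\right\rceil .
\]
For a probability distribution $x$ on $V$, call a contact \emph{$x$-light} if its
ball has $x$-weight at most $\delta$. Let $N_x(v)$ be the set of candidates reached
from $v$ by $k$-chains of $x$-light contacts.

It suffices to find $x$ with $\mu(N_x(v))\le1/r$ for all $v$. Indeed, there are at
most $n^2$ balls. In any family of balls of $x$-weight above $\delta$, some
candidate lies in more than a $\delta$ fraction of them. A greedy choice of at most
$\lceil2\ln n/\delta\rceil$ guards therefore hits every such ball. All open
contacts are then $x$-light, so $N^k_U(v)\subseteq N_x(v)$.

\smallskip\noindent\emph{Searching for $x$.}
Start with weights $y_1(u)=1$ for $u\in V$. In round $i=1,\dots,m$, let
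$x_i=y_i/y_i(V)$, and compute all sets $N_{x_i}(v)$ by breadth-first search. Stop
if $x_i$ has the required property. Otherwise choose $v_i$ such that
$A_i=N_{x_i}(v_i)$ has $\mu(A_i)>1/r$. For each $w\in A_i$, fix a $k$-chain
$\pi_{i,w}$ of $x_i$-light contacts from $v_i$ to $w$. For $u\in V$, put
\[
 c_i(u)=\mu\{w\in A_i:\text{$u$ lies in a ball of $\pi_{i,w}$}\},
 \qquad y_{i+1}(u)=y_i(u)\bigl(1+c_i(u)\bigr).
\]
This takes polynomial time. Suppose, for a contradiction, that none of the $m$
rounds stops.

The balls of $\pi_{i,w}$ have total $x_i$-weight at most $k\delta$. Hence
$\sum_u x_i(u)c_i(u)\le k\delta$, and $y_{i+1}(V)\le(1+k\delta)y_i(V)$. Since
$2^c\le1+c$ for $0\le c\le1$, every $u\in V$ satisfies
\[
 2^{\sum_i c_i(u)}\le y_{m+1}(u)\le n\,e^{k\delta m}\le 2^{3k\delta m}.
\]
Thus
\begin{equation}\label{eq:congestion}
 \frac1m\sum_{i=1}^m c_i(u)\le3k\delta\qquad\text{for every }u\in V.
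\end{equation}

\smallskip\noindent\emph{Drawing a complete bipartite graph.}
Choose $i_1,\dots,i_t$ uniformly from $\{1,\dots,m\}$ and $w_1,\dots,w_t$
according to $\mu$, all independently. Let $E$ be the event that
$w_\beta\in A_{i_\alpha}$ for all $\alpha,\beta$. With $i$ denoting a uniform
index, Jensen's inequality gives
\[
 \Pr[E]
 =\mathbb E_{w_1,\dots,w_t}\Bigl[\Pr_i[w_1,\dots,w_t\in A_i]^t\Bigr]
 \ge\Bigl(\mathbb E_i\bigl[\mu(A_i)^t\bigr]\Bigr)^t>r^{-t^2}.
\]
Write $\Pi_{\alpha\beta}=\pi_{i_\alpha,w_\beta}$ whenever
$w_\beta\in A_{i_\alpha}$. For $\alpha\ne\alpha'$ and $\beta\ne\beta'$, a
\emph{conflict} is the event that $\Pi_{\alpha\beta}$ and $\Pi_{\alpha'\beta'}$ are
both defined, and a stop of the second lies in a ball of the first.

Condition on $(i_{\alpha'},w_{\beta'})$. This fixes the at most $k+1$ stops of the
second chain and does not affect the distribution of $(i_\alpha,w_\beta)$. By
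\eqref{eq:congestion}, the conflict has probability at most
$(k+1)3k\delta\le6k^2\delta$. There are fewer than $t^4$ choices of
$(\alpha,\beta,\alpha',\beta')$. The probability of any conflict is therefore at
most $6t^4k^2\delta=r^{-t^2}<\Pr[E]$. Fix an outcome in which $E$ holds and there
is no conflict.

Draw a contact $(a,p,b)$ by following $\Gamma(p,a)$ backwards and then
$\Gamma(p,b)$. Both $B(p,a)$ and $B(p,b)$ are contained in the ball of the contact.
So by (F1), if the drawings of two chains meet, then a stop of one chain lies in a
ball of the other. The chains $\Pi_{\alpha\beta}$ thus draw $K_{t,t}$, with sides
$v_{i_1},\dots,v_{i_t}$ and $w_1,\dots,w_t$, in such a way that vertex-disjoint
edges never meet. This contradicts (F2).
\end{proof}

\section{Condensing: Bubble by Bubble}

Guards stop cascades only if they are selected, and then they must be shielded
too. They may well be poor choices, like the zigzag points of
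Theorem~\ref{thm:zigzag}. The algorithm therefore tests its candidates
recursively, discards those that fail, and chooses new guards from the rest. This
is why Theorem~\ref{thm:guards} allows an arbitrary candidate set.

For $v\in P$ and $F\subseteq P$, a \emph{bubble for $(v,F)$} is a set
$C\subseteq P$ that contains $v$ and all of whose points are shielded by $C\cup F$.
Think of $F$ as the points that other parts of the algorithm will select and
shield. By \eqref{eq:shield}, the bubbles for $(v,\emptyset)$ are exactly the
consistent subsets containing $v$. The next lemma says that guards split a bubble
into local ones.

\begin{lemma}\label{lem:split}
Let $T\subseteq V$ be a bubble for $(v,F)$ with $|T|\le k$, and let
$U\subseteq V$. For every $w\in T\setminus U$ there is a bubble for $(w,F\cup U)$
contained in $T\cap N^k_U(w)$.
\end{lemma}

\begin{proof}
Let $T_w$ consist of the points reached from $w$ by chains of open contacts with
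all stops in $T$. The trivial contact at $w$ is open, so $w\in T_w$. Any such chain
can be shortened to at most $k-1$ contacts, and then padded to a $k$-chain with
that trivial contact. Hence $T_w\subseteq T\cap N^k_U(w)$. No point of $T_w$ is a
guard, since each lies in the ball of an open contact.

Let $a\in T_w$, and let $p$ be an enemy of $a$. Some $b\in T\cup F$ satisfies
$b\prec_p a$. We need such a point in $T_w\cup F\cup U$. If $b\in F$, we have one.
If $B(p,a)$ contains a guard, that guard differs from $a$ and so precedes it.
Otherwise $(a,p,b)$ is an open contact with $b\in T$, and then $b\in T_w$.
\end{proof}

Suppose that $T$ is an unknown bubble with at most $k$ points. If the bubbles of
Lemma~\ref{lem:split} are all much smaller than $k$, recursion can replace them.
If one is large, then a sizable part of $T$ lies in the light set $N^k_U(w)$, and
we make progress by raising the weight of that set. This second case uses the
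iterative reweighting of Clarkson~\cite{clarkson} and of Br\"onnimann and
Goodrich~\cite{bg}. We cannot recognize the right set to reweight, so we branch.
Each right choice raises many points of $T$ at once, which keeps the branching
shallow.

\paragraph{The Algorithm.}
Fix integers $s\ge2$ and $\lambda\ge8$, both $n^{O(1)}$, and put
\[
 r=\lambda s,\qquad \tau=\lfloor2s\log_\lambda n\rfloor .
\]
These four values stay the same throughout the recursion. The procedure
$\Bubble(v,F,k)$ fails if $k=0$. Otherwise it returns the result of
$\Search(P,\mathbf 1,\tau)$, where $\mathbf 1$ gives every point weight one. The
procedure $\Search$ has access to $v$, $F$ and $k$, and works on private copies of
its arguments.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
$\Search(V,\omega,g)$. While $v\in V$, repeat the following iteration. Once
$v\notin V$, fail.
\begin{enumerate}
\item Compute guards $U\subseteq V$ by Theorem~\ref{thm:guards}, with parameters
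$k,r$ and the distribution $\omega/\omega(V)$ on $V$.
\item For each $u\in U$, run at most $\lceil k\ln n\rceil$ steps of greedy set
cover to find $H_u\subseteq V$ such that $u$ is shielded by $F\cup H_u$. The
elements are the enemies $p$ of $u$ for which no point of $F$ precedes $u$ in
$\prec_p$. A candidate $w$ covers $p$ if $w\prec_p u$. If some $u$ is left
unshielded, delete it from $V$ and begin the next iteration.
\item For each $w\in V\setminus U$, compute
$C_w=\Bubble(w,F\cup U,\lfloor k/s\rfloor)$.
\item If none of these calls failed, set $H=\{v\}\cup\bigcup_{u\in U}H_u$ and
return
\[
 C=U\cup\bigcup_{w\in H\setminus U}C_w .
\]
\item Otherwise choose $w$ whose call failed. Obtain $\omega'$ from $\omega$ by
multiplying the weights in $N^k_U(w)$ by $\lambda$. If $g>0$ and
$\Search(V,\omega',g-1)$ returns a set, return that set.
\item Delete $w$ from $V$.
\end{enumerate}
\end{minipage}}
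\medskip

\begin{theorem}\label{thm:bubble}
Let $P$ be $t$-flat, let $1\le k\le n$, and put $D=1+\lfloor\log_s k\rfloor$.
\begin{enumerate}
\item[(i)] Any set returned by $\Bubble(v,F,k)$ is a bubble for $(v,F)$.
\item[(ii)] If $(v,F)$ has a bubble with at most $k$ points, the call does not
fail.
\item[(iii)] A returned set has at most $M^D$ points, where
$M=O(k^3(\lambda s)^{t^2}\log^2n)$.
\item[(iv)] The call takes $n^{O(D(1+s\log_\lambda n))}$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
Every iteration returns or deletes a candidate, and every recursive call lowers
$g$ or $k$. So the procedure terminates. We prove (i) and (ii) by induction on
$k$. Both are vacuous for $k=0$, because bubbles are nonempty.

\smallskip\noindent\emph{(i) Validity.}
Every returned set is built in Step~4. Such a set $C$ contains $H$, since it
contains $U$ and $w\in C_w$. In particular $v\in C$. A guard $u$ is shielded by
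$F\cup H_u\subseteq F\cup C$. By induction, every point of a set $C_w$ in the union
is shielded by $C_w\cup F\cup U\subseteq F\cup C$.

\smallskip\noindent\emph{(ii) Success.}
Fix a bubble $T$ for $(v,F)$ with $|T|\le k$. Call a reweighting in Step~5
\emph{good} if $|T\cap N^k_U(w)|>k/s$. Theorem~\ref{thm:guards} gives
$\omega(N^k_U(w))\le\omega(P)/r$. Hence every reweighting multiplies $\omega(P)$ by
at most $1+\lambda/r\le e^{1/s}$. If $\omega$ arises from $\mathbf 1$ by $j$
reweightings, all of them good, then
\[
 \lambda^{jk/s}\le\prod_{a\in T}\omega(a)\le\omega(P)^k\le(n\,e^{j/s})^k .
\]
As $\lambda\ge8$, we have $\lambda/e\ge\sqrt\lambda$, so $\lambda^{j/(2s)}\le n$.
It follows that
\begin{equation}\label{eq:depth}
 j\le\tau .
\end{equation}

Call $\Search(V,\omega,g)$ \emph{faithful} if $T\subseteq V$ and $\omega$ arises
from $\mathbf 1$ by $\tau-g$ reweightings, all good. The first call is faithful. We
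show by induction on $g$ that a faithful call never deletes a point of $T$ from
its copy of $V$. Since $v\in T$, such a call must return a set.

Consider an iteration that starts with $T\subseteq V$. If $u\in U\cap T$, then the
at most $k$ points of $T$ solve the set cover instance of $u$. Each greedy step
covers at least a $1/k$ fraction of the remaining elements, and there are fewer
than $n$ elements. So $\lceil k\ln n\rceil$ steps cover them all, and Step~2 does
not delete $u$.

Now suppose that Step~5 chooses $w\in T$. The call for $w$ failed. By the induction
on $k$, every bubble for $(w,F\cup U)$ has more than $\lfloor k/s\rfloor$ points,
hence more than $k/s$. Lemma~\ref{lem:split} shows that the reweighting is good.
Applying \eqref{eq:depth} to $\omega'$ gives $\tau-g+1\le\tau$, so $g>0$. The call
$\Search(V,\omega',g-1)$ is therefore made, and it is faithful. By the induction on
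$g$ it returns a set, and Step~6 is not reached.

\smallskip\noindent\emph{(iii) Size.}
Suppose that the calls in Step~3 return at most $S\ge1$ points each. Then Step~4
returns at most
\[
 |U|+\bigl(1+|U|\lceil k\ln n\rceil\bigr)S\le MS
\]
points, by Theorem~\ref{thm:guards}. Step~5 passes a set on without enlarging it.
The budget $k$ reaches zero after $D$ divisions by $s$, which gives the bound
$M^D$.

\smallskip\noindent\emph{(iv) Time.}
A call to $\Search$ has at most $n$ iterations. Each makes at most one direct call
to $\Search$ and at most $n$ calls to $\Bubble$. One call to $\Bubble$ thus has at
most $1+n+\dots+n^\tau\le n^{\tau+1}$ associated calls to $\Search$, and makes at
most $n^{\tau+3}$ calls to $\Bubble$ with the next budget. There are $D$ such
levels. All weights have polynomial encoding length, and the remaining work in an
iteration takes polynomial time. The total is $n^{O(D(\tau+1))}$.
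\end{proof}

\paragraph{Approximation Guarantees.}
It remains to choose the parameters.

\begin{theorem}\label{thm:main}
Let $P$ be a training set of $n$ points in the Euclidean plane, or more generally a
$t$-flat training set, with any number of classes. Fix $\varepsilon\in(0,1]$. There
are deterministic algorithms that compute a consistent subset of $P$
\begin{enumerate}
\item[(a)] of size $\opt^{O(\log\opt)}$ in time $n^{O(\log n)}$;
\item[(b)] of size $\opt^{O(1/\varepsilon)}$ in time
$n^{O_\varepsilon(\opt^\varepsilon\log n)}$;
\item[(c)] of size $O_\varepsilon(n^\varepsilon)\cdot\opt^{O(\log\opt)}$ in time
$n^{O_\varepsilon(\log^2\opt)}$.
\end{enumerate}
The algorithm in (a) has approximation ratio at most $n/2^{\Omega(\sqrt{\log n})}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flat}, we may assume that $P$ is $t$-flat. For $k=2,3,\dots$, run
$\Bubble(v,\emptyset,k)$ for all $v\in P$, and output the first set returned. By
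\eqref{eq:shield} and Theorem~\ref{thm:bubble}, this set is consistent and is found
at some $k\le\opt$.

For (a) and (b), first test all subsets of at most $\log n$ points in order of
size, which takes $n^{O(\log n)}$ time. Either this finds an optimal subset, or
$\log n<\opt$. Assume the latter.

For (a), use $s=2$ and $\lambda=8k$. Then $D\le1+\log k$ and
$D\log_\lambda n\le\log n$. The time is $n^{O(\log n)}$, and the size is
$(k\log n)^{O(\log k)}\le\opt^{O(\log\opt)}$.

For (b), use $s=\lceil k^\varepsilon\rceil$ and $\lambda=8k$. Then
$D\le1+1/\varepsilon$. The time is $n^{O_\varepsilon(k^\varepsilon\log n)}$, and
the size is $(k\log n)^{O(1/\varepsilon)}\le\opt^{O(1/\varepsilon)}$.

For (c), use $s=2$ and $\lambda=8\lceil n^{\varepsilon/(2t^2D)}\rceil$. Then
$\log_\lambda n=O(D/\varepsilon)$, which gives the stated time. The size is at most
$n^{\varepsilon/2}(k\log n)^{O(\log k)}$. To finish, note that
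$2\log k\log\log n\le\log^2k+(\log\log n)^2$ and
$2^{O((\log\log n)^2)}=O_\varepsilon(n^{\varepsilon/2})$.

Finally, write the size bound in (a) as $2^{c\log^2\opt}$. If
$\log\opt\le\sqrt{(\log n)/(2c)}$, then the output has at most $\sqrt n$ points.
Otherwise the ratio is at most $n/\opt\le n/2^{\sqrt{(\log n)/(2c)}}$.
\end{proof}

\section{Limits of the Approach}

The separation theorem fails in $\RE^3$. Let $V$ consist of $m$ points on each of
two perpendicular skew lines, with uniform weights. For $a$ on the first line and
$b$ on the second, there is a sphere tangent to the two lines at $a$ and $b$. Move
its center slightly towards $b$, and add the resulting point $p$ to $P$. Then
$(a,p,b)$ is a contact whose ball contains no other candidate. With fewer than
$m/2$ guards, some candidate reaches more than a quarter of $V$ through single open
contacts. Thus $\Omega(\sqrt n)$ guards are needed already for $k=1$ and $r=4$.

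Our exponents are large, and we do not propose these algorithms as practical
substitutes for SFCNN. Two questions remain open in the plane. Can a consistent
subset whose size is bounded by a function of $\opt$ be found in polynomial time?
Can one of size $\opt^{O(1)}$ be found in quasi-polynomial time?

\end{document}
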